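# Passivity and Manipulability of Interactive Lagrangian Systems With Unknown Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networked Lagrangian systems are known to reach consensus in free motion under switching directed topologies and unknown bounded time-varying delays. This paper closes the loop with the operator. Assuming gravity compensation, uniform joint connectivity, and bounded measurable delays, we give a controller that uses no inertial model and no delay bound. It makes the network passive at any one persistent root, provided that the other robots receive only finite-energy torques. Every passive operator at that root then yields consensus, and a spring-like operator of any stiffness brings all robots to the target. Manipulability with degree one is proved by matching upper and lower bounds. For unknown gravity, we show that the existing adaptive controller can lose this manipulability, and we restore it for the response from an equilibrium with exact parameter estimates. For a gravity-compensated pair of robots, a damping law driven by exchanged logical clocks gives two-port passivity under every measurable delay, bounded or not. With elastic loads it gives asymptotic torque reflection, and in free motion synchronization, whenever fresh data keep arriving in both directions.**

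## I. Introduction

A robotic network guided by hand has to keep its members together, yield to a small sustained effort, and remain stable when the operator's arm closes a feedback loop around it. These requirements are hard to reconcile when the links are directed, switch, and carry delays of unknown size.

In bilateral teleoperation, stability under interaction is usually obtained from passivity. Scattering provides it for constant delays [2], and for varying delays with a known rate bound [3]. Proportional coupling with damping provides it together with position coordination if a delay bound is known [4], [5]. Small-gain designs tolerate irregular delays under gain conditions involving the environment [6]. Energy-monitoring schemes [7], [8] enforce passivity on very general channels, with tracking that depends on the available energy. For networks, passive interaction with an operator has been obtained by scattering on bidirectional links [9]. On switching directed graphs, dynamic feedback gives consensus in free motion [10], [11].

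The closest result is due to Wang [1, Theorems 4 and 5]. It gives free-motion consensus for switching directed graphs with a dwell time and for bounded, piecewise uniformly continuous delays, with delay-independent gains. It also asserts infinite manipulability with degree one. The approach was later extended to teleoperators with closed architecture [12]. These works leave three matters open.

- Stability is not proved when the external torque is generated by feedback. In particular, torque reflection is derived by assuming convergence.
- Manipulability is inferred from an upper bound that equals infinity, and no lower bound is proved.
- The delays must be bounded.

Our main result, Theorem 1, settles the first two matters for one operator at a persistent root of a gravity-compensated network. It proves passivity at that root, consensus with any passive operator, convergence to the target of a spring-like operator, and two-sided manipulability bounds. It needs no regressor, dwell time, or continuity of the delays. To the best of our knowledge, this is the first passivity result for Lagrangian networks on switching directed graphs with time-varying delays of unknown bound.

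Proposition 1 shows that convergence to the target cannot be guaranteed with unknown gravity, and that the manipulability assertion of [1] can fail in that case. Theorem 2 repairs this assertion. Theorem 3 treats two gravity-compensated robots, allowing contact at both ends and unbounded delays.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The $\mathcal L_2$ and supremum norms on $[0,t]$ are $\|\cdot\|_t$ and $\|\cdot\|_{\infty,t}$, and $\|\cdot\|$ is the $\mathcal L_2$ norm on $[0,\infty)$. The notation $a\lesssim b$ means $a\le cb$. The constant $c$ may depend on the robots, gains, network constants, initial state, and stated bounds on the inputs, but never on $t$. Solutions are understood in the sense of Carathéodory.

### A. Lagrangian Systems and Their Loads

Consider $n$ systems with smooth coefficients,
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+\tau_{h,i},\tag{1}$$
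where $q_i\in R^m$, $\tau_i$ is the control torque, and $\tau_{h,i}$ is an unmeasured external torque. Let $q_c=(1/n)\sum_iq_i$. We assume the following properties, which hold for manipulators with revolute joints. The controllers do not know the bounds in them.

*Property 1:* $M_i$ is symmetric, bounded, and uniformly positive definite.

*Property 2:* $\dot M_i=C_i+C_i^T$ and $|C_i(q,v)|\lesssim|v|$.

*Property 3 (needed only for Theorem 2):* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$ for a constant vector $\vartheta_i$. The matrix $G_i(q)=Y_i(q,0,0,0)$ and its derivative are bounded, and $|Y_i-G_i|\lesssim|\dot\zeta|+|\dot q_i||\zeta|$.

A load $\tau_h$ is *passive* if $\sup_t\int_0^t\tau_h^T\dot q<\infty$. For such an abstract load we assume that the closed loop has a solution on $[0,\infty)$ with locally integrable torque. A load is *elastic* if
$$\tau_h=-\nabla U(q)-B(t)\dot q+d(t),$$
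where $U\ge0$ has a globally Lipschitz gradient, $B$ is bounded, measurable, and positive semidefinite, and $d\in\mathcal L_2$. This class includes free motion, springs of any stiffness, and unilateral linear walls. An elastic load satisfies
$$\int_0^t\tau_h^T\dot q\le U(q(0))-U(q(t))+\|d\|\|\dot q\|_t,\qquad|\nabla U|^2\lesssim U.\tag{2}$$

### B. Input-Output Properties of Delayed Networks

Consider, with a continuous initial history,
$$\dot x_i=u_i+\psi_i,\qquad u_i=\sum_{j\ne i}w_{ij}(t)\,[x_j(t-T_{ij}(t))-x_i(t)].\tag{3}$$

*Assumption 1:* The weights and delays are measurable, with $0\le w_{ij}\le\bar w$ and $0\le T_{ij}\le\bar T$. There are $L,\delta>0$ such that, for each $t\ge0$, the graph $\mathcal G_t$ with edges $\{(i,j):\int_t^{t+L}w_{ij}\ge\delta\}$ has a root, that is, a vertex reachable from every other vertex.

A *persistent root* is a root of every $\mathcal G_t$. The network hypotheses of [1, Theorem 4] imply Assumption 1, and the robot manipulated there is a persistent root.

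*Lemma 1:* Under Assumption 1 there are $\mu_*>0$ and functions $\mu_j(t)\in[0,1]$, determined by the weights and delays, with the following properties.

1) $\mu_\kappa(t)\ge\mu_*$ for every persistent root $\kappa$ and all $t$.

2) Every solution of (3) can be written as $x_i=\bar x+\eta_i$, where $\dot{\bar x}=\sum_j\mu_j\psi_j$ and
$$\|\eta_i\|_t+\|\eta_i\|_{\infty,t}+\|u_i\|_t+\|u_i\|_{\infty,t}\lesssim\Delta_0+\|\psi\|_t.\tag{4}$$
Here $\Delta_0$ is the diameter of the set of initial history values. If $\psi\in\mathcal L_2$, then $\eta_i\to0$.

*Proof:* The contraction argument is of a standard type [13], [14]. We work componentwise and first take $\psi=0$. Let $I(t)$ be the smallest closed interval containing all values of all $x_i$ on $[t-\bar T,t]$. These intervals are nested and nonincreasing [14, Proposition 1].

Set $H=\bar T+L$ and $\beta=\min\{1,\delta\}e^{-2n\bar wH}$. A nonnegative solution $v$ satisfies
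$$\dot v_i\ge-n\bar wv_i+\sum_jw_{ij}v_j(t-T_{ij}).$$
If $v_j(\sigma)\ge\varepsilon$, then $v_j\ge\varepsilon e^{-n\bar wH}$ on $[\sigma,\sigma+H]$. Hence $v_i(\sigma+H)\ge\beta\varepsilon$ for every edge $(i,j)$ of $\mathcal G_{\sigma+\bar T}$. Thus a lower bound $\varepsilon$ on a vertex set becomes, after time $H$, a lower bound $\beta\varepsilon$ on a superset. The superset is strictly larger if the original set is proper and contains a root.

Normalize $I(t_0)$ to $[0,1]$ and apply this to $x$ and $1-x$, starting from the sets $\{i:x_i(t_0)\ge1/2\}$ and $\{i:x_i(t_0)\le1/2\}$. They cover all vertices, so at each step one of them contains a root. After $n-1$ steps one of them is the whole vertex set. One more step covers a full delay window, and so
$$|I(t_0+nH)|\le(1-\beta^n/2)|I(t_0)|.$$
The intervals therefore shrink at a uniform exponential rate $\epsilon>0$.

Let $\Phi(t,\sigma)$ be the fundamental matrix, which is the identity at $t=\sigma$ and zero for $t<\sigma$. The entries of its $j$th column converge to a common limit $\mu_j(\sigma)\in[0,1]$. For a persistent root, propagation from the set $\{\kappa\}$ gives $\mu_\kappa\ge\beta^n=:\mu_*$.

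Finally, $x=x^0+\int_0^t\Phi(t,\sigma)\psi(\sigma)d\sigma$, where $x^0$ is the unforced solution. Define $\bar x(t)=x_1^0(\infty)+\int_0^t\sum_j\mu_j\psi_j$. The contraction, applied to $x^0$ and to the columns of $\Phi$, gives
$$|\eta_i(t)|+|u_i(t)|\lesssim\Delta_0e^{-\epsilon t}+\int_0^te^{-\epsilon(t-\sigma)}|\psi(\sigma)|d\sigma.$$
Young's and the Cauchy–Schwarz inequalities give (4). The right side tends to zero if $\psi\in\mathcal L_2$. ∎

## III. Manipulability and the Role of Gravity

In [1], the degree of manipulability counts the pure integrations responsible for an infinite gain. A chain of $\ell$ integrators, driven from rest by an input with $\|\tau_h\|_t\le R$, has maximal displacement proportional to $Rt^{\ell-1/2}$. We use this growth rate to make the notion quantitative for nonlinear systems.

*Definition 1:* For a given initial state and output $y$, let
$$\mathcal M^t(R)=\sup\{|y(t)-y(0)|:\|\tau_h\|_t\le R\}.$$
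The system is *infinitely manipulable with degree $\ell$* if, for every sufficiently large $R$, the ratio $\mathcal M^t(R)/t^{\ell-1/2}$ stays between two positive constants for all large $t$.

The output below is always $q_c$. Recall the controller of [1, Theorem 4]:
$$\begin{aligned}\dot z_i&=-\alpha\dot q_i+\lambda_{\mathcal M}s_i-\textstyle\sum_jw_{ij}[\xi_i-\xi_j(t-T_{ij})],\\ \xi_i&=\dot q_i+\alpha q_i,\end{aligned}\tag{5}$$
$$s_i=\dot q_i-z_i,\quad\tau_i=-K_is_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\hat\vartheta_i,\quad\dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i.\tag{6}$$

*Proposition 1:* Consider two point masses $m_0\ddot q_i+g=\tau_i+\tau_{h,i}$ with $w_{12}=w_{21}=1$, no delay, and $\tau_{h,2}=0$.

1) Apply (5), (6) with $Y_i=[\dot z_i,1]$ and $\Gamma_i=I$. Start from $q_i=\dot q_i=z_i=0$ with exact estimates of $(m_0,g)$. Then $\mathcal M^t(R)\le cR$, with $c$ independent of $t$ and $R$. Moreover, $q_c\in\mathcal L_2$ and $q_c\to0$ for every $\tau_{h,1}\in\mathcal L_2$.

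2) If the constant gravity force on the first mass is unknown, no controller ensures $q_1\to q_h$ for all values of that force and all operators $\tau_{h,1}=-(q_1-q_h)$.

*Proof:* 1) Let $\Delta m$ and $\Delta g$ be the estimation errors of the first robot. The function $V=\frac12(m_0s_1^2+\Delta m^2+\Delta g^2)$ satisfies $\dot V=-K_1s_1^2+s_1\tau_{h,1}$. Hence $\|s_1\|$ and the suprema of $|s_1|,|\Delta m|,|\Delta g|$ are at most a constant times $R$. The same calculation gives $s_2\equiv0$.

The estimator gives $\int_0^ts_1=-\Delta g$. Adding the equations $\dot\xi_i=\xi_j-\xi_i+\lambda_{\mathcal M}s_i+\dot s_i$ and integrating, we obtain
$$2(\dot q_c+\alpha q_c)=s_1-\lambda_{\mathcal M}\Delta g.$$
This proves the bound on $\mathcal M^t$.

Subtracting the same equations gives $\xi_1-\xi_2\in\mathcal L_2$, and (5) then gives $\dot z_1\in\mathcal L_2$. Therefore
$$m_0\dot s_1=-K_1s_1+\Delta g+(\Delta m\,\dot z_1+\tau_{h,1}),\qquad\tfrac{d}{dt}\Delta g=-s_1$$
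is an exponentially stable linear system with an $\mathcal L_2$ input. Its state is square-integrable and tends to zero, and the same follows for $q_c$.

2) Adding the same constant to the gravity force and to $q_h$ leaves the trajectory unchanged but changes the target. ∎

*Remark 1:* In part 1) the gravity estimator cancels the pure integration, and the network returns to its starting point after every finite-energy push. The manipulability conclusion of [1, Theorem 4] thus fails in this example. Its consensus conclusion is not affected.

## IV. A Lagrangian System Coupled to a Proxy

We drop the index $i$ in this section. By Property 2, the inertial torque is
$$J:=M\ddot q+C\dot q=\tfrac{d}{dt}(M\dot q)-C^T\dot q.\tag{7}$$

*Lemma 2:* Let $a$ be absolutely continuous and $Z\ge1$. If $\|a\|_{\infty,t}^2$, $\|\dot a\|_t^2$, $\|\dot q\|_{\infty,t}^2$, and $\|\dot q\|_t^2$ are all $\lesssim Z$, then $|\int_0^ta^TJ|\lesssim Z^{3/2}$.

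*Proof:* Integration by parts gives
$$\int_0^ta^TJ=[a^TM\dot q]_0^t-\int_0^t\dot a^TM\dot q-\int_0^ta^TC^T\dot q.$$
The first two terms are $\lesssim Z$ in modulus. The last is $\lesssim\|a\|_{\infty,t}\|\dot q\|_t^2\lesssim Z^{3/2}$. ∎

Now attach the robot to an absolutely continuous proxy $x(t)$ by the classical PD law [15]
$$\tau=g(q)-f-D\dot q,\qquad f=K(q-x),\tag{8}$$
with scalars $K,D>0$. The energy $E=\frac12\dot q^TM\dot q+\frac12K|q-x|^2$ satisfies
$$\dot E=-D|\dot q|^2+\tau_h^T\dot q-f^T\dot x.\tag{9}$$
The next lemma gives a global polynomial bound on the spring torque for arbitrary gains.

*Lemma 3:* With $X=1+\|\dot x\|_t^2+\|\tau_h\|_t^2$,
$$\|f\|_t^2\lesssim X^3,\qquad\|E\|_{\infty,t}+\|\dot q\|_t^2\lesssim X^2.$$

*Proof:* Put $F=\|f\|_t$ and $Z=X+\|E\|_{\infty,t}+\|\dot q\|_t^2$. Integrating (9) gives $Z\lesssim X+F\sqrt X$. Multiply $f=-J-D\dot q+\tau_h$ by $(q-x)^T$, integrate, and use Lemma 2. This gives $F^2\lesssim Z^{3/2}+F\sqrt Z$, and hence
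$$F^2\lesssim Z^{3/2}\lesssim X^{3/2}+F^{3/2}X^{3/4}.$$
Young's inequality yields $F^2\lesssim X^3$, and then $Z\lesssim X^2$. ∎

## V. Passivity and Manipulability of Networked Lagrangian Systems

### A. Consensus With an Operator in the Loop

Each robot transmits only its proxy $x_i$. With $u_i$ as in (3), the controller is
$$\begin{aligned}\tau_i&=g_i(q_i)-f_i-D_i\dot q_i,&f_i&=K_i(q_i-x_i),\\ \dot x_i&=u_i+\psi_i,&\psi_i&=f_i/k_i^2,\\ \dot k_i&=\gamma_i|\psi_i|^2,\end{aligned}\tag{10}$$
where $K_i,D_i,\gamma_i,k_i(0)$ are arbitrary positive numbers. Let $E_i$ be the energy in (9) for robot $i$.

*Theorem 1:* Suppose that Assumption 1 holds and that the gravitational torques are known. For every initial state, the controller (10) has the following properties.

1) If all $\tau_{h,i}\in\mathcal L_2$, then all $k_i$ are bounded, $\dot q_i\in\mathcal L_2$, $\dot q_i\to0$, and $q_i-q_j\to0$.

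For the remaining parts, let $\kappa$ be a persistent root and let $\tau_{h,i}\in\mathcal L_2$ for $i\ne\kappa$.

2) The network is passive at $\kappa$. There are $c_1,c_2>0$ such that, for every locally integrable $\tau_{h,\kappa}$ and all $t$,
$$\int_0^t\tau_{h,\kappa}^T\dot q_\kappa\ge c_1\left[E_\kappa(t)+\|\dot q_\kappa\|_t^2+k_\kappa^3(t)\right]-c_2.\tag{11}$$

3) If $\tau_{h,\kappa}$ is passive or elastic, then all $k_i$ are bounded, $\dot q_i\in\mathcal L_2\cap\mathcal L_\infty$, and $q_i-q_j\to0$. If it is elastic, then also $\dot q_i\to0$ and $\nabla U(q_\kappa)\to0$. In particular, the operator $\tau_{h,\kappa}=-K_h(q_\kappa-q_h)-D_h\dot q_\kappa$ gives $q_i\to q_h$ for all $i$, for any $K_h>0$ and $D_h\ge0$.

4) If $\tau_{h,i}=0$ for $i\ne\kappa$, the network is infinitely manipulable with degree one from $\tau_{h,\kappa}$. Moreover, there is $R_0$ such that every $q^*\in R^m$ is the common limit of the $q_i$ under some input with $\|\tau_{h,\kappa}\|\le R_0$.

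*Proof:* We work on the maximal interval of existence. The adaptation law gives
$$\|\psi_i\|_t^2=\frac{[k_i]_0^t}{\gamma_i},\qquad\int_0^tf_i^T\psi_i=\frac{[k_i^3]_0^t}{3\gamma_i},\qquad\|f_i\|_t^2=\frac{[k_i^5]_0^t}{5\gamma_i}.\tag{12}$$
Let $\bar k=1+\max_ik_i(t)$. By Lemma 1,
$$\|\dot x_i\|_t^2+\|\eta_i\|_t^2+\|\eta_i\|_{\infty,t}^2\lesssim\bar k.\tag{13}$$
Lemma 3 and (12) now imply
$$k_i(t)\lesssim\bar k^{3/5}\quad\text{for each }i\text{ with }\tau_{h,i}\in\mathcal L_2.\tag{14}$$

*Part 1).* Here (14) holds for every $i$, so $\bar k$ is bounded. By (12), (13), and Lemma 3, the signals $f_i,\dot x_i,\dot q_i$ are square-integrable, and $E_i,\eta_i$ are bounded. These bounds exclude finite escape, and they depend on the inputs only through their norms.

Both $q_i-x_i$ and its derivative lie in $\mathcal L_2$, so $q_i-x_i\to0$. Lemma 1 gives $x_i-x_j\to0$, and consensus follows. Finally, (1) gives $\ddot q_i\in\mathcal L_2$, so $\dot q_i\to0$.

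*Part 2).* Now (14) holds for $i\ne\kappa$. Thus $\bar k\lesssim1+k_\kappa+\bar k^{3/5}$, which gives $\bar k\lesssim1+k_\kappa$. By Lemma 1,
$$\int_0^tf_\kappa^T\dot x_\kappa=\int_0^t\mu_\kappa f_\kappa^T\psi_\kappa+\sum_{j\ne\kappa}\int_0^t\mu_jf_\kappa^T\psi_j+\int_0^tf_\kappa^T\dot\eta_\kappa.$$
Since $f_\kappa^T\psi_\kappa\ge0$, the first term is at least $\mu_*[k_\kappa^3]_0^t/(3\gamma_\kappa)$. By (12) and (14), the modulus of the second is at most
$$\|f_\kappa\|_t\sum_{j\ne\kappa}\|\psi_j\|_t\lesssim\bar k^{5/2}\,\bar k^{3/10}=\bar k^{14/5}.$$
The third term equals
$$[f_\kappa^T\eta_\kappa]_0^t-K_\kappa\int_0^t(\dot q_\kappa-\dot x_\kappa)^T\eta_\kappa.$$
By (13) and Young's inequality, its modulus is at most $\frac12E_\kappa(t)+\frac12D_\kappa\|\dot q_\kappa\|_t^2+c\bar k$. Inserting these estimates in the integral of (9), we obtain
$$\int_0^t\tau_{h,\kappa}^T\dot q_\kappa\ge\frac12E_\kappa+\frac{D_\kappa}2\|\dot q_\kappa\|_t^2+\frac{\mu_*}{3\gamma_\kappa}k_\kappa^3-c'(1+k_\kappa)^{14/5}.$$
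No constant depends on $\tau_{h,\kappa}$. As $14/5<3$, this proves (11). The left side of (11) is $\lesssim\|E_\kappa\|_{\infty,t}^{1/2}\int_0^t|\tau_{h,\kappa}|$, so finite escape is again excluded.

*Part 3).* Combine (11) with passivity of the load or with (2). In either case $k_\kappa$, $E_\kappa$, and $\|\dot q_\kappa\|_t$ are bounded. Hence $\bar k$ is bounded, and Lemma 3 bounds the other robots. Consensus, and $\dot q_i\to0$ for $i\ne\kappa$, follow as in part 1).

For an elastic load, (2) also bounds $U(q_\kappa)$ and $\nabla U(q_\kappa)$. Then $\ddot q_\kappa\in\mathcal L_\infty+\mathcal L_2$, so the square-integrable function $\dot q_\kappa$ is uniformly continuous and tends to zero. Integrate
$$\nabla U(q_\kappa)=-J_\kappa-f_\kappa-D_\kappa\dot q_\kappa-B\dot q_\kappa+d$$
over $[t,t+1]$. By (7), the integral of the right side tends to zero. Since $\nabla U$ is Lipschitz and $\dot q_\kappa\to0$, we conclude that $\nabla U(q_\kappa)\to0$.

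*Part 4).* Let $\rho$ be an absolutely continuous path with $\rho(0)=q_\kappa(0)$ and $\|\dot\rho\|\le1$. Apply $\tau_{h,\kappa}=-a$, where $a=q_\kappa-\rho$. Then
$$\int_0^t\tau_{h,\kappa}^T\dot q_\kappa\le-\tfrac12|a(t)|^2+\|a\|_t.\tag{15}$$
Together with (11), this gives
$$Z:=1+\|E_\kappa\|_{\infty,t}+\|a\|_{\infty,t}^2+\|\dot q_\kappa\|_t^2+k_\kappa^3\lesssim1+\|a\|_t.$$
Multiply $a=-J_\kappa-f_\kappa-D_\kappa\dot q_\kappa$ by $a^T$ and integrate. Lemma 2 and (12) yield
$$\|a\|_t^2\lesssim Z^{3/2}+\|f_\kappa\|_t^2\lesssim Z^{5/3}\lesssim(1+\|a\|_t)^{5/3}.$$
Therefore $\|a\|\le R_0$ and $Z$ is bounded, both uniformly in $\rho$. Since $a,\dot a\in\mathcal L_2$, we have $a\to0$. By part 1), each $q_i-\rho$ tends to zero and is bounded uniformly in $\rho$.

Let $\rho$ move to $q^*$ at constant speed in time $|q^*-q_\kappa(0)|^2$ and then stop. This path has $\|\dot\rho\|\le1$, which proves the reachability claim. Choosing $|q^*-q_\kappa(0)|=\sqrt t$ gives $\mathcal M^t(R)\ge\sqrt t-c$ for $R\ge R_0$. Conversely, part 1) bounds $\|\dot q_c\|$ in terms of $R$, so $\mathcal M^t(R)\le c(R)\sqrt t$. ∎

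*Remark 2:* Auxiliary consensus dynamics are used in [10], [11], and feeding a local error back into them is the idea of [1]. Monotone gains driven by a squared signal are familiar from universal stabilization [16] and adaptive consensus [17]. The new step is the comparison of the three powers in (12). The dissipation at the root grows like $\bar k^3$, while the energy returned by the network grows at most like $\bar k^{14/5}$.

*Remark 3:* Inequality (11) concerns one port, and its constants depend on the unknown delay bound. Theorem 1 does not cover sustained contact at several robots. Under forcing of infinite energy the gains $k_i$ may grow without bound, which makes the proxies less compliant.

### B. Consensus With Unknown Gravity

To prevent the cancellation in Proposition 1, we make the feedback to the proxy intermittent. Use the Slotine–Li law (6) [18], with scalar $K_i>0$, symmetric positive definite $\Gamma_i$, and
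$$z_i=\alpha(x_i-q_i),\qquad\dot x_i=u_i+\lambda(t)s_i,\qquad\lambda(t)=\lambda_{\mathcal M}\max\{\sin t,0\},\tag{16}$$
where $\alpha,\lambda_{\mathcal M}>0$. In a *rest state*, the positions and proxy histories equal one constant, the velocities vanish, and $\hat\vartheta_i=\vartheta_i$. The counterexample in Proposition 1 starts from this kind of state.

*Theorem 2:* Under Assumption 1 and Property 3, the controller (6), (16) has the following properties.

1) For every initial state and all $\tau_{h,i}\in\mathcal L_2$, we have $q_i-q_j\to0$ and $\dot q_i\to0$.

2) From a rest state, with the other robots free, the network is infinitely manipulable with degree one at every persistent root $\kappa$.

*Proof:* With $\Delta\vartheta_i=\hat\vartheta_i-\vartheta_i$,
$$\tfrac d{dt}(M_is_i)=C_i^Ts_i-K_is_i+Y_i\Delta\vartheta_i+\tau_{h,i}.\tag{17}$$
The function $V_i=\frac12s_i^TM_is_i+\frac12\Delta\vartheta_i^T\Gamma_i^{-1}\Delta\vartheta_i$ satisfies $\dot V_i=-K_i|s_i|^2+s_i^T\tau_{h,i}$. Hence $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\Delta\vartheta_i$ is bounded.

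Lemma 1 gives $\dot x_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\eta_i\to0$. From $\dot z_i=-\alpha z_i+\alpha(\dot x_i-s_i)$ we obtain $z_i,\dot z_i\in\mathcal L_2\cap\mathcal L_\infty$ and $z_i\to0$. This proves consensus. By (17), $\dot s_i\in\mathcal L_\infty+\mathcal L_2$, so $s_i\to0$ and $\dot q_i=s_i+z_i\to0$. The same estimates give $\mathcal M^t(R)\le c(R)\sqrt t$.

For the lower bound, note that $s_j\equiv0$ for $j\ne\kappa$, and drop the index $\kappa$. Fix $R>0$, a unit vector $v$, and a positive multiple $t$ of $2\pi$. On $[0,t]$ apply
$$\tau_h=\varepsilon\mu\lambda v,\qquad\varepsilon=R/(\lambda_{\mathcal M}\sqrt t).$$
Then $\|\tau_h\|_t\le R$. Since $\dot{\bar x}=\mu\lambda s$,
$$\varepsilon v^T[\bar x(t)-\bar x(0)]=\int_0^t\tau_h^Ts\ge K\|s\|_t^2.\tag{18}$$

We next bound $\|s\|_t$ from below, with constants depending on $R$. From rest, (4) and the equation for $z$ give $\|z\|_t+\|\dot z\|_t+\|\dot q\|_t\lesssim\|s\|_t$. By Property 3 and the supremum bounds above, each of
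$$Ms,\qquad C^Ts,\qquad(Y-G)\Delta\vartheta,\qquad\tfrac d{dt}(G\Delta\vartheta)$$
has $\mathcal L_2$ norm $\lesssim\|s\|_t$ on $[0,t]$.

Multiply (17) by $v^T\sin\sigma$ and integrate over $\sigma\in[0,t]$. Integrate by parts in the left side, and also in the term containing $G\Delta\vartheta$, using the primitive $1-\cos\sigma$. The boundary terms vanish, and we obtain
$$\frac{\mu_*R\sqrt t}4\le\int_0^tv^T\tau_h(\sigma)\sin\sigma\,d\sigma\lesssim\sqrt t\,\|s\|_t.$$
Thus $\|s\|_t$ has a positive lower bound independent of $t$. By (18), $|\bar x(t)-\bar x(0)|\ge c\sqrt t$ with $c>0$. The difference $q_c-\bar x$ is bounded, so the lower bound holds at these times. For other $t$, switch the input off at the last multiple of $2\pi$ and use the bound on the velocities. ∎

## VI. Application to Bilateral Teleoperation With Unbounded Delay

For two robots with known gravity, the bidirectional link permits a stronger result. Let $\{i,j\}=\{1,2\}$, and let $T_i(t)\ge0$ be the measurable delay of the data received by robot $i$. No bound on $T_i$ is assumed.

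Robot $j$ sends $q_j$ and an increasing scalar clock $h_j$. Both are extended to negative times by their initial values. The receiver keeps the data with the largest clock value, so it holds
$$\hat q_j=q_j(\chi_i(t)),\quad\hat h_j=h_j(\chi_i(t)),\quad\chi_i(t)=\max\Big\{0,\sup_{0\le\sigma\le t}[\sigma-T_i(\sigma)]\Big\}.$$
The function $\chi_i$ is nondecreasing and is not known to the robots. The controller is
$$\dot h_i=\nu r_i,\qquad r_i=1+\hat h_j-h_i,\qquad h_i(0)=0,\tag{19}$$
$$\tau_i=g_i(q_i)-K(q_i-\hat q_j)-\frac D{r_i}\dot q_i,\tag{20}$$
with positive constants satisfying $\nu D>K$. A robot's clock slows down when its data become stale, and its damping rises accordingly.

*Lemma 4:* The clocks satisfy $e^{-\nu t}\le r_i<2$ and $|h_1-h_2|<1$. If $\chi_1,\chi_2\to\infty$, then $h_1,h_2\to\infty$. If both delays are bounded, then $\inf_tr_i(t)>0$.

*Proof:* Solving (19) for a given $\hat h_j$ yields
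$$r_i(t)=e^{-\nu t}[1+\hat h_j(t)]+\nu\int_0^te^{-\nu(t-\sigma)}[\hat h_j(t)-\hat h_j(\sigma)]d\sigma.\tag{21}$$
Thus a nonnegative nondecreasing $h_j$ produces a nonnegative nondecreasing $h_i$. Successive approximation from zero shows that the solution has these properties, and (21) gives $r_i\ge e^{-\nu t}$. Consequently $h_i<1+\hat h_j\le1+h_j$, which gives $|h_1-h_2|<1$ and $r_i<2$.

Suppose that $\chi_1,\chi_2\to\infty$ and that one clock is bounded. Then both clocks converge, so $r_1+r_2\to2$. This contradicts (19).

Now let $T_i\le\bar T$ and $h_-=\min\{h_1,h_2\}$. After time $t+\bar T$, both received clocks are at least $h_-(t)$. Hence
$$h_-(t+\bar T+1)\ge h_-(t)+1-e^{-\nu}.$$
Since $\hat h_j(t)-\hat h_j(\sigma)\ge h_-(t-\bar T)-h_-(\sigma)-1$, there is $L_1$ such that this difference is at least $1$ whenever $t-\sigma\ge L_1$. Then (21) gives $r_i\ge e^{-\nu L_1}$. ∎

Define
$$S=\frac12\sum_i\dot q_i^TM_i\dot q_i+\frac K2|q_1-q_2|^2,\qquad N_i(t)=\int_0^t\frac{|\dot q_i|^2}{\dot h_i}.$$

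*Theorem 3:* Suppose that the gravitational torques are known and $\nu D>K$. The teleoperator (1), (19), (20) has the following properties.

1) For all measurable delays and all locally integrable external torques,
$$\sum_i\int_0^t\tau_{h,i}^T\dot q_i\ge S(t)-S(0)+(\nu D-K)\sum_iN_i(t).\tag{22}$$

2) Suppose that $\limsup_{t\to\infty}[t-T_i(t)]=\infty$ for $i=1,2$, and that both loads are elastic, with potentials $U_1,U_2$. Then $\dot q_i\to0$ and
$$\nabla U_i(q_i)+K(q_i-q_j)\to0,\qquad i=1,2.\tag{23}$$
In particular, the static torques are reflected: $\nabla U_1(q_1)+\nabla U_2(q_2)\to0$. If either potential is zero, then $q_1-q_2\to0$.

3) If the delays are bounded, the teleoperator is infinitely manipulable with degree one at either robot, the other being free.

*Proof:* 1) Differentiation gives
$$\dot S=\sum_i\Big[\tau_{h,i}^T\dot q_i-\nu D\frac{|\dot q_i|^2}{\dot h_i}-K\dot q_i^T\int_{\chi_i(t)}^t\dot q_j\Big].$$
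After integration, the two delay terms range over the sets $\{\chi_1(\sigma_1)\le\sigma_2\le\sigma_1\}$ and $\{\chi_2(\sigma_2)\le\sigma_1\le\sigma_2\}$ in $[0,t]^2$. These sets meet only on the diagonal. On the first, Lemma 4 gives
$$h_1(\sigma_1)-1<\hat h_2(\sigma_1)\le h_2(\sigma_2)\le h_2(\sigma_1)<h_1(\sigma_1)+1,$$
and the second is symmetric. Both therefore lie in
$$\Omega=\{(\sigma_1,\sigma_2)\in[0,t]^2:|h_1(\sigma_1)-h_2(\sigma_2)|<1\}.$$
Evaluate quantities with index $i$ at $\sigma_i$. The total delay contribution is at most
$$K\iint_\Omega|\dot q_1||\dot q_2|\le\frac K2\iint_\Omega\Big(|\dot q_1|^2\frac{\dot h_2}{\dot h_1}+|\dot q_2|^2\frac{\dot h_1}{\dot h_2}\Big)\le K(N_1+N_2).$$
The last step holds because, for fixed $\sigma_i$, the integral of $\dot h_j$ over the section of $\Omega$ is at most $2$. This proves (22).

2) Since $\|\dot q_i\|_t^2\le2\nu N_i$, inequalities (2) and (22) bound $S$, $N_i$, $U_i(q_i)$, and $\nabla U_i(q_i)$. For $t_1\le t_2$, the Cauchy–Schwarz inequality gives
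$$\Big(\int_{t_1}^{t_2}|\dot q_i|\Big)^2\le[h_i]_{t_1}^{t_2}\,[N_i]_{t_1}^{t_2}.\tag{24}$$
As $h_j-\hat h_j<2$, the difference $q_j-\hat q_j$ is bounded.

The kinetic energy $W_i$ is therefore integrable and satisfies $\dot W_i\le c(1+|d_i|)$. For $0<\varepsilon\le t$,
$$W_i(t)\le\frac1\varepsilon\int_{t-\varepsilon}^tW_i+c(\varepsilon+\sqrt\varepsilon\,\|d_i\|).$$
Letting $t\to\infty$ and then $\varepsilon\to0$ shows that $\dot q_i\to0$.

By hypothesis $\chi_1,\chi_2\to\infty$, so Lemma 4 lets us define $t'$ by $h_i(t')=h_i(t)+1$. The clock $h_j$ increases by less than $3$ on $[\chi_i(t),t']$. By (24), the path lengths of $q_i$ on $[t,t']$ and of $q_j$ on $[\chi_i(t),t']$ tend to zero. Multiply
$$\nabla U_i(q_i)+K(q_i-\hat q_j)=-J_i-\frac{\nu D}{\dot h_i}\dot q_i-B_i\dot q_i+d_i$$
by $\dot h_i$ and integrate over $[t,t']$. The weight $\dot h_i$ has integral one, so the left side becomes the expression in (23) at time $t$, up to $o(1)$. Every term on the right tends to zero:

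- The damping terms are bounded by a constant times the path length of $q_i$.
- The term with $d_i$ is at most $(2\nu\int_t^\infty|d_i|^2)^{1/2}$.
- The part $C_i^T\dot q_i$ of (7) contributes $\lesssim\int_t^\infty|\dot q_i|^2$.
- The weight $\nu r_i$ is bounded by $2\nu$ and has total variation at most $4\nu$ on $[t,t']$. Integration by parts therefore bounds the contribution of $\frac d{dt}(M_i\dot q_i)$ by a constant times $\sup_{[t,t']}|\dot q_i|$.

This proves (23).

3) By (22), $\|\dot q_c\|$ is bounded in terms of $R$, which gives the upper bound. For the lower bound, apply $\tau_{h,1}=-a$ with $a=q_1-\rho$, as in the proof of Theorem 1. By (15) and (22),
$$Z:=1+\|S\|_{\infty,t}+\|a\|_{\infty,t}^2+\sum_i\|\dot q_i\|_t^2\lesssim1+\|a\|_t.$$
Adding the two equations of motion gives
$$a=-J_1-J_2-\sum_i\Big[\frac D{r_i}\dot q_i+K(q_i-\hat q_i)\Big].$$
Here $1/r_i$ is bounded by Lemma 4, and $\|q_i-\hat q_i\|_t\le\bar T\|\dot q_i\|_t$. Multiplying by $a^T$ and using Lemma 2, we obtain $\|a\|_t^2\lesssim Z^{3/2}$. Thus $\|a\|$ and $Z$ are bounded uniformly in $\rho$. The same ramp as before gives $\mathcal M^t(R)\ge\sqrt t-c$ for all large $R$. ∎

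*Remark 4:* No controller achieves (23) for all elastic loads without the channel condition in part 2). Suppose that $\chi_2\le t_0$ at all times. Leave robot 2 free, and take $U_1=\frac12|q_1-q_h|^2$, with $d_1=-q_h$ on $[0,t_0]$ and $d_1=0$ afterwards. Everything that robot 2 receives is then independent of $q_h$, whereas (23) would force $q_2\to q_h$.

*Remark 5:* The clocks (19) are a continuous-time analogue of logical clocks and network synchronizers [19], [20]. A reference variable other than time is also used in event-based teleoperation [21]. The estimate in part 1) adapts those of [4], [5] to logical time, in which the delay is bounded by construction. For a constant delay $T$, the steady solution of (19) has $r_i=1/(1+\nu T)$, so the damping is $D(1+\nu T)$. During a long outage the damping grows without bound. Actuator limits are not modeled here.

## VII. Conclusion

For gravity-compensated networks with uniformly jointly rooted switching graphs and bounded measurable delays, one adaptive scalar per robot gives consensus, manipulability with degree one, and passivity at a persistent root. With unknown gravity, convergence to an operator's target cannot be guaranteed, but intermittent feedback recovers degree one from a rest state. For two gravity-compensated robots, clock-driven damping gives passivity under every delay, and convergence with elastic loads under a channel condition that is also necessary. Passivity under simultaneous contact at several vertices of a switching directed graph is not addressed here.
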